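# The Hardest Measures to Sample in $W^{-\alpha,p}$ for $2<p<4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which probability measure $\mu$ on $\mathbb R^d$ is approximated worst by its empirical measure $\mu_N$ in the heat kernel norm of $W^{-\alpha,p}$, $\alpha\notin\mathbb N$. For $2<p<4$ and $\alpha p>(p-1)d$ we find the exact asymptotics of $\sup_\mu \mathbf E\|\mu_N-\mu\|_{W^{-\alpha,p}}^p$. The asymptotically worst measures crystallize into $k$ equal, distant atoms. The number $k$ depends only on $p$, and jumps infinitely often as $p\downarrow2$. For all non-integer $\alpha>0$ the same holds after Gaussian regularization. For $p\ge4$ we determine the $p$-th root of the constant up to a factor $1.014$.

## 1. Introduction.

### 1.1. Main Results

Draw $X_1,\dots,X_N$ independently from a probability measure $\mu$ on $\mathbb R^d$, and set $\mu_N=\frac1N\sum_i\delta_{X_i}$. Iyer and Venkatraman [IV25] bound the moments of $\|\mu_N-\mu\|_{W^{-\alpha,p}}$, uniformly in $\mu$, in terms of $d^{1/p}\|\delta_0\|_{W^{-\alpha,p}}$. We ask which measures are the worst for such a bound, and what constant they produce.

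We use the heat kernel norm of [IV25], recalled in (2.1). Let $\Phi_t$ be the heat kernel, $\Phi_0=\delta_0$, and $u^\varepsilon=u*\Phi_\varepsilon$. Throughout we assume

$$\alpha\in(0,\infty)\setminus\mathbb N,\qquad\text{and either }\varepsilon>0,\text{ or }\varepsilon=0\text{ and }\alpha p>(p-1)d. \tag{1.1}$$

Then $\Phi_\varepsilon\in W^{-\alpha,p}$, and we define the normalized error

$$\mathcal R_N(\mu)=N^{p/2}\,\frac{\mathbf E\|\mu_N^\varepsilon-\mu^\varepsilon\|^p_{W^{-\alpha,p}}}{\|\Phi_\varepsilon\|^p_{W^{-\alpha,p}}}.$$

Let $\gamma_p$ be the $p$-th absolute moment of a standard normal variable, and put

$$M_p=\max_{k\in\mathbb N}\frac{(k-1)^{p/2}}{k^{p-1}}.$$

We call $k$ *optimal* if it attains this maximum.

**Theorem 1.1.** *Let $2<p<4$ and assume (1.1). There is a constant $C_p$, depending only on $p$, such that for every $N$,*

$$\Big|\sup_\mu\mathcal R_N(\mu)-\gamma_pM_p\Big|\le C_pN^{-\min(p-2,1)/2}.$$

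*The supremum is over all probability measures on $\mathbb R^d$.*

The limiting constant is thus independent of $d$, $\alpha$ and $\varepsilon$. To describe the worst measures, say that a sequence of probability measures $(\nu_j)$ *crystallizes into $k$ atoms* if there are points $y_1^j,\dots,y_k^j$, with mutual distances tending to infinity, such that

$$\nu_j(B(y_i^j,\rho))\to1/k\qquad\text{for every }i\le k\text{ and every }\rho>0.$$

**Theorem 1.2.** *Let $2<p<4$ and assume (1.1). Then $\mathcal R_N(\nu_N)\to\gamma_pM_p$ if and only if every subsequence of $(\nu_N)$ has a further subsequence that crystallizes into an optimal number of atoms. In particular, $\lim_N\mathcal R_N(\mu)<\gamma_pM_p$ for every fixed $\mu$.*

Comparing consecutive terms in $M_p$ shows that $k\ge3$ is optimal exactly when $p_k\le p\le p_{k-1}$, where

$$p_k=\frac{2\ln(1+1/k)}{\ln\big((k-1)(k+1)^2/k^3\big)}.$$

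As $p$ decreases from $4$, the worst configuration first has three atoms. It gains a fourth at $p_3\approx3.39$, a fifth at $p_4\approx2.81$, and a sixth at $p_5\approx2.58$. These transitions accumulate at $p=2$, where $k\sim2/(p-2)$.

No other use of the sample improves the constant.

**Corollary 1.3.** *Let $2<p<4$ and assume (1.1). With the infimum taken over all measurable $W^{-\alpha,p}$-valued functions $\hat u$ of the sample,*

$$\lim_{N\to\infty}N^{p/2}\inf_{\hat u}\sup_\mu\mathbf E\|\hat u-\mu^\varepsilon\|_{W^{-\alpha,p}}^p=\gamma_pM_p\|\Phi_\varepsilon\|^p_{W^{-\alpha,p}}.$$

**Remark 1.4.** Proposition 2.3 shows that the constant in Theorem 1.1 is also correct for $p=4$. For $p>4$ it gives the $p$-th root of the constant only up to a factor $1.014$, and we leave the exact value open. We do not treat the square function norm that [IV25] uses for integer $\alpha$.

**Remark 1.5.** For $p=2$, the exact formula in [IV25, Proposition 2.2] gives $\sup_\mu\mathcal R_N(\mu)=1$. For $1<p<2$, the rate $N^{-1/2}$ stated in [IV25, Theorem 1.1] cannot be uniform in $\mu$. Indeed, let $\mu$ be uniform on $N\ge2$ points, and let their mutual distances tend to infinity. Each point is missed by the sample with probability at least $1/4$, so Fatou's lemma gives $\sup_\mu\mathcal R_N(\mu)\ge N^{1-p/2}/4$. Our proofs use none of the estimates of [IV25].

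### 1.2. Motivation and literature review

Negative Sobolev norms were proposed in [IV25] as a way of measuring sampling error without the dimension-dependent exponents of Wasserstein distances. For $p\ge2$, the Marcinkiewicz–Zygmund inequality already gives the order $N^{-1/2}$ with a dimension-free constant. Much more general upper bounds for $L^p$ norms of kernel empirical processes appear in [GL11]. Such estimates identify neither the best constant nor the measures that come close to it.

Least favorable distributions have been studied mostly on discrete alphabets. Exact asymptotic constants for the $\ell^1$ and $\ell^2$ losses on a finite alphabet can be found in [KOPS15]. Blanchard and Voráček [BV23] estimate $\ell^q$ deviations of empirical Bernoulli means up to factors depending on $q$. Cohen, Kontorovich and Livshitz [CKL26] show that a two-point law is least favorable for $\ell^\infty$, up to a universal factor. We know of no earlier determination of the constant, or of the extremal measures, in $W^{-\alpha,p}$ with $p\ne2$.

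The difficulty in the Sobolev problem is that there is no alphabet. A configuration of $k$ distant, equal atoms gives the value $(k-1)^{p/2}/k^{p-1}$. This is largest at $k=2+2/(p-2)$, which is usually not an integer. One might expect a measure whose heat kernels overlap to imitate a fractional number of atoms, and so exceed $M_p$. For some nonnegative kernels this does happen (Remark 5.1). We show that for the heat kernel and $2<p<4$ it does not, in any dimension.

Maximizers that are uniform on finitely many points also occur in the Motzkin–Straus theorem [MS65], and in the variance bounds of Lim and McCann [LM20]. Those functionals are quadratic in the measure, whereas ours is not. We recover an alphabet by replacing $\mu$ with the eigenvalues of a Gaussian kernel operator on $L^2(\mu)$. This step (Lemma 3.2) combines two classical ideas: positivity of the graph Laplacian, and the use of Jensen's inequality in the Berezin–Lieb inequalities [Ber72, Lie73].

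### Plan of this paper

Section 2 reduces the results above to a variance inequality at a single scale, Theorem 2.1. Section 3 proves that theorem, using a pointwise inequality established in Section 4. Section 5 treats $p\ge4$, and the appendix contains some calculus estimates.

## 2. Main results and proofs.

The heat kernel is $\Phi_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. Following [IV25] and [AKM19, Appendix D], for $\alpha\notin\mathbb N$ we set

$$\|u\|_{W^{-\alpha,p}}^p=\int_0^1t^{\frac{\alpha p}2-1}\|u*\Phi_t\|_{L^p}^p\,dt. \tag{2.1}$$

Let $g_t=\Phi_t/\|\Phi_t\|_{L^p}$, and for $X\sim\mu$ define

$$J_t(\mu)=\int_{\mathbb R^d}\operatorname{Var}\big(g_t(x-X)\big)^{p/2}\,dx.$$

**Theorem 2.1.** *Let $2<p<4$ and $t>0$. Every probability measure $\mu$ on $\mathbb R^d$ satisfies $J_t(\mu)\le M_p$. If $J_t(\nu_j)\to M_p$, then a subsequence of $(\nu_j)$ crystallizes into an optimal number of atoms.*

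The link with sampling is the classical convergence of moments in the central limit theorem (see [vB65]).

**Lemma 2.2.** *Let $p>2$, $r=\min(p,3)$, and let $Z_i\in L^p$ be centered and i.i.d. Then*

$$\Big|\mathbf E\Big|\frac1{\sqrt N}\sum_{i=1}^NZ_i\Big|^p-\gamma_p(\mathbf EZ_1^2)^{p/2}\Big|\le C_pN^{1-r/2}\,\mathbf E|Z_1|^p.$$

*Proof.* Assume $\mathbf E|Z_1|^p=1$. Following Lindeberg, replace the $Z_i$ one at a time by centered Gaussians of the same variance. The second order Taylor polynomial of $h\mapsto|x+h|^p$ has error at most $C_p(|x|^{p-r}|h|^r+|h|^p)$. All the normalized intermediate sums are bounded in $L^p$, by the Marcinkiewicz–Zygmund inequality. Hence each replacement changes the expectation by at most $C_pN^{-r/2}$. ∎

*Proof of Theorems 1.1 and 1.2.* Define a probability measure $\pi$ on $(0,1)$, and a functional $J$, by

$$\pi(dt)=\frac{t^{\frac{\alpha p}2-1}\|\Phi_{t+\varepsilon}\|_{L^p}^p}{\|\Phi_\varepsilon\|^p_{W^{-\alpha,p}}}\,dt,\qquad J(\mu)=\int_0^1J_{t+\varepsilon}(\mu)\,\pi(dt).$$

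Apply Lemma 2.2 to the centered versions of $g_{t+\varepsilon}(x-X_i)$, and integrate in $x$ and $t$. Since $\int g_{t+\varepsilon}^p=1$, we obtain

$$\sup_\mu|\mathcal R_N(\mu)-\gamma_pJ(\mu)|\le C_pN^{-\min(p-2,1)/2}. \tag{2.2}$$

Theorem 2.1 gives $J\le M_p$.

Now suppose $(\nu_j)$ crystallizes into $k$ atoms. For $X\sim\nu_j$, the variance of $g_t(x+y_i^j-X)$ tends to $\frac1k(1-\frac1k)g_t(x)^2$. Applying Fatou's lemma on large disjoint balls about the points $y_i^j$, and then in $t$, gives

$$\liminf_{j\to\infty}J(\nu_j)\ge\frac{(k-1)^{p/2}}{k^{p-1}}. \tag{2.3}$$

This proves Theorem 1.1 and the "if" part of Theorem 1.2.

Conversely, suppose $J(\nu_N)\to M_p$. The nonnegative functions $t\mapsto M_p-J_{t+\varepsilon}(\nu_N)$ then tend to zero in $L^1(\pi)$. Every subsequence therefore has a further subsequence along which they tend to zero at some $t$, and Theorem 2.1 applies. Finally, by tightness a constant sequence cannot crystallize into $k\ge2$ atoms. ∎

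*Proof of Corollary 1.3.* The upper bound is Theorem 1.1. For the lower bound, restrict to the multinomial model of measures on $k$ fixed points, and let $\nu$ be uniform on these points. In this model $\mu^\varepsilon$ is a linear function of the weights, and the empirical weights are efficient. The local asymptotic minimax theorem for Banach space valued parameters [vdVW96, Theorem 3.11.5] states that every sequence of estimators satisfies

$$\liminf_{N\to\infty}\sup_\mu N^{p/2}\,\mathbf E\|\hat u-\mu^\varepsilon\|_{W^{-\alpha,p}}^p\ge\mathbf E\|\mathbb G\|_{W^{-\alpha,p}}^p,$$

where $\mathbb G$ is the Gaussian limit of $\sqrt N(\mu_N^\varepsilon-\mu^\varepsilon)$ at $\mu=\nu$. By Fubini's theorem the right side is $\gamma_pJ(\nu)\|\Phi_\varepsilon\|^p_{W^{-\alpha,p}}$. Take $k$ optimal, separate the points, and use (2.3). ∎

If the requirement that $k$ be an integer is dropped, a much simpler argument applies to all $p>2$.

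**Proposition 2.3.** *Let $p>2$, assume (1.1), and set $\overline M_p=\max_{0\le w\le1}w^{p/2-1}(1-w)^{p/2}$. Then*

$$\gamma_pM_p\le\lim_{N\to\infty}\sup_\mu\mathcal R_N(\mu)\le\gamma_p\overline M_p.$$

*Moreover $\overline M_4=M_4$, and $(\overline M_p/M_p)^{1/p}<1.014$ for all $p\ge4$.*

## 3. The variance inequality.

### 3.1. Proof of Theorem 2.1

Put $\beta=p/2-1\in(0,1)$, and for $w\in[0,1]$ write

$$v=v(w)=w(1-w),\qquad\phi(w)=w^\beta(1-w)^{1+\beta},\qquad f(w)=w\phi(w)=v^{1+\beta}.$$

Thus $M_p=\max_k\phi(1/k)$. Differentiation gives

$$\begin{aligned}
\phi'&=v^{\beta-1}(1-w)\big(\beta-(1+2\beta)w\big),\\
-w^3\phi''&=\beta v^{1+\beta}\Big[2-(1+\beta)\Big(\frac{1-2w}{1-w}\Big)^2\Big],\\
-f''&=(1+\beta)\big[2(1+2\beta)v^\beta-\beta v^{\beta-1}\big].
\end{aligned} \tag{3.1}$$

On $(0,1/2]$, therefore, $\phi$ is strictly concave and $f''$ is strictly decreasing. The maximum of $\phi$ is at $w_*=\beta/(1+2\beta)$.

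Write $1/w_*=n+\vartheta$, with $n\ge3$ an integer and $0<\vartheta\le1$. Equivalently, $\frac1{n-1}\le\beta<\frac1{n-2}$. Define

$$L=-\frac{f''(1/n)}{2n},\qquad A_n=\frac{n^3}{n^2-2},\qquad\kappa=\beta(1+\beta)v(1/n)^{\beta-1}=\frac{\beta(1+\beta)n^3}{(n-1)^2}\,\phi(1/n).$$

By (3.1), $L=\frac\kappa{2n^2}\big(n-2+\frac{2(n-1)}n\vartheta\big)$, and so

$$\frac{\vartheta\kappa}{2A_n}\le L\le\frac\kappa{2A_n}. \tag{3.2}$$

Let $w_0\in(0,w_*)$ solve $\phi'(w_0)=L$. Lemma A.1 shows that $f''(w_0)<0$. Let $\psi\colon[0,\infty)\to\mathbb R$ equal $\phi$ on $[w_0,1/n]$, and continue along its tangent lines on either side. Then $\psi$ is concave and $C^1$, with $\psi'\le L$ and $\psi(0)\ge0$, and $\psi\ge\phi$ on $[0,1/2]$. For $w\ge1/n$ we have $\psi(w)=a-bw$, where

$$b=\frac{(n-1)\vartheta\kappa}{(1+\beta)n^2}>0,\qquad a=\phi(1/n)+\frac bn,\qquad a-b=\beta(n-2)\phi(1/n). \tag{3.3}$$

Finally, fix $z\in\mathbb C$ with

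$$\operatorname{Re}z=\beta,\qquad|z|^2=1+2\beta=p-1.$$

The proof rests on three lemmas. The first is a variance bound with a remainder term.

**Lemma 3.1.** *There is $L'>L$, depending only on $p$, such that every bounded positive random variable $Y$ with mean $m$ satisfies*

$$\operatorname{Var}(Y)^{p/2}+L'\big(m\,\mathbf EY^{p-1}-|\mathbf EY^{1+z}|^2\big)\le\mathbf E\big[Y^p\psi(m/Y)\big].$$

The second lemma replaces $\mu$ by a probability vector. Set

$$K(y,y')=\exp\Big(-\frac{p-1}{4pt}|y-y'|^2\Big),\qquad D(y)=\int K(y,y')\,d\mu(y'),\qquad\Delta(\mu)=\iint K(1-K)\,d\mu\,d\mu.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator on $L^2(\mu)$ with kernel $K$, padded with zeros if necessary.

**Lemma 3.2.** *We have $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $\int K(y,y')^2\,d\mu(y')\le\lambda_1$ for every $y$. Moreover,*

$$\int\psi(D)\,d\mu\le\sum_i\lambda_i\psi(\lambda_i)+L\,\Delta(\mu).$$

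The third lemma solves the resulting discrete problem. Let $\Sigma$ be the set of nonincreasing nonnegative sequences with sum at most one. It is compact in the product topology. Since $\lambda_i\le1/i$ on $\Sigma$ and $\psi$ is Lipschitz, the function

$$S(\lambda)=\psi(0)+\sum_i\lambda_i\big(\psi(\lambda_i)-\psi(0)\big)$$

is continuous there. It equals $\sum_i\lambda_i\psi(\lambda_i)$ when $\sum_i\lambda_i=1$.

**Lemma 3.3.** *The maximum of $S$ on $\Sigma$ is $M_p$. It is attained only at probability vectors $(1/k,\dots,1/k,0,\dots)$ with $k$ optimal.*

We first show how these lemmas fit together.

*Proof of Theorem 2.1.* Completing the square shows that, for every $\zeta\in\mathbb C$,

$$\int g_t(x-y)^\zeta\,g_t(x-y')^{p-\zeta}\,dx=\exp\Big(-\frac{\zeta(p-\zeta)}{4pt}|y-y'|^2\Big).$$

For $\zeta=1$ this is $K(y,y')$. For $\zeta=1+z$ we have $p-\zeta=\bar\zeta$ and $|\zeta|^2=2(p-1)$, so it is $K(y,y')^2$. This is the reason for our choice of $z$.

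Apply Lemma 3.1 to $Y=g_t(x-X)$, whose mean we denote by $m(x)$, and integrate in $x$. The remainder term integrates to $L'\Delta(\mu)$. For fixed $y$, Jensen's inequality for the probability density $g_t(\cdot-y)^p$ gives

$$\int g_t(x-y)^p\,\psi\Big(\frac{m(x)}{g_t(x-y)}\Big)\,dx\le\psi(D(y)).$$

Lemmas 3.2 and 3.3 now yield

$$J_t(\mu)+(L'-L)\Delta(\mu)\le S(\lambda)\le M_p. \tag{3.4}$$

Suppose next that $J_t(\nu_j)\to M_p$. By (3.4), $\Delta(\nu_j)\to0$. By compactness and Lemma 3.3, along a subsequence the eigenvalues converge to $(1/k,\dots,1/k,0,\dots)$, with $k$ optimal.

The function $Q_j(y)=\int K(y,y')^2\,d\nu_j(y')$ is bounded by $\lambda_1=1/k+o(1)$. Its $\nu_j$-mean is $\sum_i\lambda_i^2=1/k+o(1)$. Hence $\int|Q_j-1/k|\,d\nu_j\to0$. For each $\rho>0$ we have $|\mathbf 1_{\{|y-y'|<\rho\}}-K^2|\le C_\rho K(1-K)$, and therefore

$$\int\big|\nu_j(B(y,\rho))-1/k\big|\,d\nu_j(y)\to0.$$

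A diagonal argument gives $\rho_j\to0$ and sets $E_j$, with $\nu_j(E_j)\to1$, such that both $B(y,\rho_j)$ and $B(y,1/\rho_j)$ have mass $1/k+o(1)$, uniformly for $y\in E_j$.

Choose $y_1^j,\dots,y_k^j\in E_j$ successively, each outside the balls of radius $1/\rho_j$ about its predecessors. This is possible for large $j$, since those balls have total mass at most $1-1/k+o(1)$. These points exhibit the crystallization. ∎

### 3.2. Passing to eigenvalues (Lemma 3.2)

*Proof of Lemma 3.2.* Write $K(y,y')=\langle e_y,e_{y'}\rangle$, where the $e_y$ are translates of a Gaussian of unit norm in $L^2(\mathbb R^d)$. The operator $Uh=\int h(y)e_y\,d\mu(y)$ has Hilbert–Schmidt norm one, and $U^*U$ has kernel $K$. Thus $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and

$$\int K(y,y')^2\,d\mu(y')=\|U^*e_y\|^2\le\lambda_1.$$

Let $h_i$ be real orthonormal eigenfunctions for the positive eigenvalues. Bessel's inequality for $e_y$ and the orthonormal vectors $Uh_i/\sqrt{\lambda_i}$ gives $\sum_i\lambda_ih_i(y)^2\le1$. The left side has integral one, so equality holds $\mu$-almost everywhere.

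Since $K\ge0$ and $2h_i(y)h_i(y')\le h_i(y)^2+h_i(y')^2$, we have $\lambda_i\le\int Dh_i^2\,d\mu$. The function $\chi(w)=Lw-\psi(w)$ is convex and nondecreasing, so $\chi(\lambda_i)\le\int\chi(D)h_i^2\,d\mu$. Multiplying by $\lambda_i$ and summing gives

$$\sum_i\lambda_i\chi(\lambda_i)\le\int\chi(D)\,d\mu.$$

This is the claimed inequality, because $\int D\,d\mu-\sum_i\lambda_i^2=\Delta(\mu)$. ∎

### 3.3. The discrete problem (Lemma 3.3)

*Proof of Lemma 3.3.* Let $F(w)=w\psi(w)$. This function is $C^1$, and

$$F''=2L\ \text{ on }(0,w_0),\qquad-2nL<F''<0\ \text{ on }(w_0,1/n),\qquad F''=-2b\ \text{ on }(1/n,\infty).$$

Consequently the function

$$h(\eta)=nF\Big(\frac{1-\eta}n\Big)+F(\eta)$$

is strictly convex on $[0,w_0]$.

If $w_0\le\frac1{n+1}$, then $\psi(\frac1{n+1})=\phi(\frac1{n+1})$. Otherwise, since $h'(\frac1{n+1})=0$, strict convexity gives

$$\psi\big(\tfrac1{n+1}\big)=h\big(\tfrac1{n+1}\big)<h(0)=\phi\big(\tfrac1n\big).$$

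Also, $\psi$ increases strictly up to $w_*\in[\frac1{n+1},\frac1n)$, and decreases strictly afterwards. We conclude that

$$\psi\le M_p\ \text{ outside }\big(\tfrac1{n+1},\tfrac1n\big),\ \text{ with equality only at points }1/k\text{ with }k\text{ optimal.} \tag{3.5}$$

Let $\lambda$ maximize $S$. Comparison with uniform vectors shows $S(\lambda)\ge M_p$. By strict convexity, at most one entry of $\lambda$ lies in $(0,w_0)$. By strict concavity, all entries in $[w_0,1]$ agree. So $\lambda$ consists of $j$ copies of some $u\ge w_0$, one entry $\eta\in[0,w_0)$, and zeros. Moreover $ju+\eta=1$, since otherwise increasing $\eta$ would increase $S$. Thus

$$S(\lambda)=(1-\eta)\psi(u)+\eta\psi(\eta).$$

If $\eta=0$, the lemma follows from (3.5). Suppose instead that $\eta>0$, so that $F'(u)=F'(\eta)$. There are three possibilities.

- If $u\ge\frac1n$, then $\psi(\eta)<F'(\eta)=F'(u)<\psi(u)\le M_p$, and so $S(\lambda)<M_p$.
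- If $u\le\frac1{n+1}$, then $\psi(\eta)<\psi(u)\le M_p$, and again $S(\lambda)<M_p$.
- If $\frac1{n+1}<u<\frac1n$, then $ju<1<(j+1)u$ forces $j=n$. Now $\eta$ is an interior maximum of the strictly convex function $h$.

Each is a contradiction. ∎

## 4. The pointwise inequality (Lemma 3.1).

*Proof of Lemma 3.1.* When $n=3$ we have $\frac12\le\beta<1$, and in units of $\phi(1/3)$ the constants are

$$a=\frac{3-\beta}2,\qquad b=\frac{3(1-\beta)}2,\qquad\kappa=\frac{27}4\beta(1+\beta),\qquad L=\frac{(1+\beta)(4-\beta)}8<\frac34. \tag{4.1}$$

Choose $L'>L$ so close to $L$ that (A.1) and (A.2) hold, that $2(1+2\beta)L'\le\kappa$, and that $L'\le\frac34\phi(1/3)$ if $n=3$. The middle condition can be met by (3.2), since $1+2\beta<3<A_n$.

**Reduction to one variable.** The inequality is homogeneous in $Y$, so we may assume $\mathbf EY^2=\mathbf EY=m$. Then $0<m\le1$ and $\operatorname{Var}Y=m(1-m)$. Let $T$ have the size-biased law of $Y$, so that $\mathbf E\,\xi(T)=\mathbf E[Y\xi(Y)]/m$ for all test functions $\xi$. In particular $\mathbf ET=1$. After division by $m$, the claim becomes

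$$\phi(m)+L'm\operatorname{Var}(T^z)\le\mathbf EG(T),\qquad G(s)=s^{1+2\beta}\psi(m/s), \tag{4.2}$$

where $\operatorname{Var}(T^z)=\mathbf E|T^z|^2-|\mathbf ET^z|^2$.

Put $\bar m=\min(m,1/n)$ and $c=\bar m/m$. Then

$$m\operatorname{Var}(T^z)\le m\,\mathbf E|T^z-c|^2=\bar m\,\mathbf E|T^z-1|^2+(m-\bar m)(\mathbf ET^{2\beta}-c).$$

Define

$$H(s)=G(s)-L'(m-\bar m)s^{2\beta},\qquad B(s)=H(s)-H(1)-H'(1)(s-1).$$

We will prove that

$$B(s)\ge L'\bar m\,|s^z-1|^2\qquad\text{for all }s>0. \tag{4.3}$$

Since $\mathbf ET=1$, this implies

$$\mathbf EG(T)-L'm\operatorname{Var}(T^z)\ge H(1)+L'(m-\bar m)c=\psi(m)-L'\frac{(m-\bar m)^2}m.$$

By (A.1) the right side is at least $\phi(m)$, which gives (4.2).

The function $H$ is $C^1$ and piecewise smooth. By Lemma A.2, (4.3) follows from the two estimates

$$B(s)\ge A_nL\bar m(1-s)^2\qquad\text{for }s<1, \tag{4.4}$$

$$H''(s)\ge2(1+2\beta)L'\bar m\,s^{2\beta-2}\qquad\text{for a.e. }s>1. \tag{4.5}$$

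**Convexity of $G$.** For $s\le nm$,

$$G(s)=as^{1+2\beta}-bms^{2\beta},\qquad\text{where}\qquad2\beta(1+2\beta)a\ge\kappa/n. \tag{4.6}$$

The inequality holds because $a\ge\phi(1/n)$ and $2(1+2\beta)/(1+\beta)\ge n^2/(n-1)^2$. When $n=3$ the latter uses $\beta\ge\frac12$.

For $s>nm$ we claim that

$$G''(s)\ge\kappa m\,s^{2\beta-2}. \tag{4.7}$$

Indeed, on $(nm,m/w_0)$ we have $G(s)=m^\beta(s-m)^{1+\beta}$, and hence

$$s^{2-2\beta}G''(s)=\beta(1+\beta)m\,v(m/s)^{\beta-1}\ge\kappa m.$$

At $s=m/w_0$ the function $G''$ jumps upwards, because $\psi''(m/s)$ jumps from a negative value to zero. Beyond that point $G(s)=\psi(0)s^{1+2\beta}+Lms^{2\beta}$, so $s^{2-2\beta}G''(s)$ is nondecreasing. This proves (4.7).

We now verify (4.4) and (4.5) in three cases.

**Case I: $n\ge4$.** Here $\beta<\frac12$, so $s^{2\beta}$ is concave. By (4.6) and (4.7),

$$H''(s)\ge\kappa\bar m\min(s^{2\beta-1},s^{2\beta-2}).$$

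For $s>1$ this gives (4.5). For $s<1$ it gives $H''\ge\kappa\bar m$, and (4.4) follows from (3.2).

In the remaining cases $n=3$, and we use the units of (4.1). Let $B_q(s)=s^q-1-q(s-1)$. The identity $B_q(s)-(q-1)(1-s)^2=sB_{q-1}(s)$, together with $\frac12\le\beta<1$, gives

$$B_{1+2\beta}(s)\ge2\beta(1-s)^2,\qquad B_{2\beta}(s)\le(2\beta-1)(1-s)^2. \tag{4.8}$$

**Case II: $n=3$ and $m\le\frac13$.** Now $H=G$, and (4.5) follows from (4.7). For $s<1$, (4.6) and (4.7) imply

$$H''(s)\ge m\big[\kappa s^{2\beta-1}-2\beta(2\beta-1)b\,s^{2\beta-2}\big].$$

Integrating twice from $1$ and using (4.8), we get

$$B(s)\ge m\Big[\frac\kappa{1+2\beta}-(2\beta-1)b\Big](1-s)^2.$$

With $y=\beta-\frac12\ge0$, (4.1) gives

$$\frac\kappa{1+2\beta}\ge\frac{81}{32}+\frac{27}8y,\qquad(2\beta-1)b\le\frac32y,\qquad A_3L=\frac{27}7L\le\frac{81}{32}+\frac{27}{28}y.$$

These three bounds prove (4.4).

**Case III: $n=3$ and $m>\frac13$.** For $s\le3m$ we have $H(s)=as^{1+2\beta}-b's^{2\beta}$, where

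$$0\le b'=bm+L'\big(m-\tfrac13\big)\le b+\tfrac12\le a.$$

For $s<1$, (4.8) therefore gives $B(s)\ge a(1-s)^2$. Since $a\ge1>A_3L/3$, this proves (4.4).

For $1<s<3m$,

$$s^{2-2\beta}H''(s)\ge4\beta a\ge2\ge\tfrac23(1+2\beta)L'.$$

For $s>3m$, (4.7) gives

$$s^{2-2\beta}H''(s)\ge\kappa m-2L'\big(m-\tfrac13\big)\ge\kappa/3.$$

This proves (4.5), and completes the proof. ∎

## 5. Bounds for all $p>2$ (Proposition 2.3).

*Proof of Proposition 2.3.* Both (2.2) and (2.3) hold for every $p>2$. They give the existence of the limit, and the lower bound.

For the upper bound keep the notation $\beta$, $\phi$, $v$, and normalize $Y$ and define $T$ as in Section 4. Jensen's inequality gives

$$\phi(m)=m^\beta(\mathbf ET-m)^{1+\beta}\le\mathbf E\big[T^{p-1}\phi(m/T)\mathbf 1_{\{T>m\}}\big]\le\overline M_p\,\mathbf ET^{p-1}.$$

Equivalently, $\operatorname{Var}(Y)^{p/2}\le\overline M_p\,\mathbf EY^p$. Taking $Y=g_t(x-X)$ and integrating shows $J_t\le\overline M_p$.

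For $p=4$ the maximum of $\phi$ is at $1/3$, so $\overline M_4=M_4$. The function $p\mapsto\ln(\overline M_p/\phi(1/3))$ is convex, nonnegative, and zero at $4$. Hence $(\overline M_p/\phi(1/3))^{1/p}$ is nondecreasing for $p\ge4$. On the other hand,

$$\frac{\overline M_p}{\phi(1/2)}=\max_w\frac{(4v)^{p/2}}{2w}\ge1$$

is nonincreasing in $p$. At $p=7$ the two ratios $\overline M_p/\phi(1/3)$ and $\overline M_p/\phi(1/2)$ equal $(5/4)^{5/2}(7/8)^{7/2}$ and $(5/6)^{5/2}(7/6)^{7/2}$. Both are less than $1.1<1.014^7$. Use the first ratio for $4\le p\le7$, and the second for $p\ge7$. ∎

**Remark 5.1.** Theorem 2.1 fails for general nonnegative kernels. Take $d=1$, let $\mu$ be uniform on $[0,1]$, and replace $\Phi_t$ by the indicator of $\bigcup_{i=0}^{R-1}[i,i+w_*]$. For $x\in[1,R]$, this kernel evaluated at $x-X$ is a Bernoulli variable with mean $w_*$. The analogue of $J_t(\mu)$ is thus at least $(1-1/R)\overline M_p$. For large $R$ this exceeds $M_p$, unless $2/(p-2)$ is an integer.

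## Appendix A. Calculus estimates.

We use the notation of Section 3.1, so $2<p<4$.

**Lemma A.1.** *We have $f''(w_0)<0$. For all $L'>L$ sufficiently close to $L$,*

$$\psi(m)-\phi(m)\ge L'\,\frac{(m-1/n)_+^2}m\qquad\text{for }0<m\le1. \tag{A.1}$$

*Proof.* The zero of $f''$ in $(0,1/2)$ is $w_c=\frac12\big(1-(1+2\beta)^{-1/2}\big)$, and $w_c<1/n$ because $L>0$. By (3.1) and (3.2),

$$\phi'(w_c)=\frac{\beta\,v(w_c)^{\beta-1}}{2\sqrt{1+2\beta}}\ge\frac\kappa{2(1+\beta)\sqrt{1+2\beta}}>\frac\kappa{2A_n}\ge L.$$

Here we used $2\sqrt3<27/7\le A_n$. Thus $w_0>w_c$, which proves the first claim.

For $m\le1/n$, (A.1) follows from the concavity of $\phi$. On $[1/n,1]$, let $E(m)$ be the left side of (A.1) minus the right side. Then

$$E(1/n)=E'(1/n)=0,\qquad m^3E''(m)=q(m)-2L'/n^2,\qquad q(m):=-m^3\phi''(m).$$

Since $2A_n<n^2$, (3.2) and (3.3) give $b<(n-1)L$. Using $f''=2\phi'+w\phi''$, we obtain

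$$q(1/n)=\frac{2(nL-b)}{n^2}>\frac{2L}{n^2}.$$

By (3.1), $q$ increases on $(0,1/2]$. On $[1/2,1)$ it decreases while it is positive, and stays nonpositive afterwards. So for $L'$ close to $L$, the function $E$ is first convex and then concave. It is therefore enough to check that $E(1)\ge0$. This holds for $L'$ close to $L$, because

$$L\Big(1-\frac1n\Big)^2<\frac\kappa{2n}\Big(1-\frac1n\Big)^2=\frac{\beta(1+\beta)}2\,\phi(1/n)<a-b=\psi(1).\qquad∎$$

**Lemma A.2.** *For all $L'>L$ sufficiently close to $L$,*

$$L'|s^z-1|^2\le A_nL(1-s)^2\qquad\text{for }0<s<1. \tag{A.2}$$

*For $s\ge1$,*

$$|s^z-1|^2\le2(1+2\beta)\int_1^s(s-x)\,x^{2\beta-2}\,dx. \tag{A.3}$$

*Proof.* Let $I(s)=\int_1^sx^{\beta-1}\,dx$, so that $|s^z-1|^2\le(1+2\beta)I(s)^2$. For $s\ge1$ we have $II''\le0$, and hence $(I^2)''\le2s^{2\beta-2}$. Integrating twice proves (A.3).

For (A.2) it suffices to show that the ratio $|s^z-1|^2/(1-s)^2$ has supremum less than $A_n$ on $(0,1)$. Note that $A_n$ is increasing, with $A_3>3.85$, $A_4>4.57$ and $A_n>n$.

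For $s\ge2/9$, use $1+2\beta\le2e^{\beta-1/2}$ and the monotonicity of $x^{\beta-1}$ to bound the ratio by

$$2e^{\beta-1/2}\Big(\frac97\int_{2/9}^1x^{\beta-1}\,dx\Big)^2.$$

This expression is log-convex in $\beta$. At $\beta=0,\frac12,1$ it is less than $4.54$, $3.70$, $3.30$, respectively. It is thus below $3.70$ when $n=3$, and below $4.54$ when $n\ge4$.

For $s\le2/9$, use $|s^z-1|\le1+s^\beta$ and $\beta\ge\frac1{n-1}$ to bound the ratio by

$$\frac{81}{49}\Big(1+(2/9)^{1/(n-1)}\Big)^2.$$

For $n=3,4,5,6$ this is less than $3.58$, $4.27$, $4.71$, $5.01$, respectively. For $n\ge7$ it is less than $6.62$. In every case the bound is below $A_n$. ∎
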